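# Exponential Lower Bounds for Monotone Semidefinite Relaxations of the Resource-Constrained Project Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event-based models for the Resource-Constrained Project Scheduling Problem (RCPSP) are compact, but their integrality gaps are unbounded. We ask whether a stronger formulation of the same kind can repair this. We call a linear or semidefinite relaxation *monotone* if each processing time enters it through its own additive term and a longer processing time only tightens the constraints. The event-based, disjunctive and time-indexed models can be written in this form, as can their Sherali–Adams and Lasserre lifts. We prove that there is a constant $\kappa$ such that, for large $n$ and $2\le g\le n^{1/\kappa}$, some project with $n$ jobs has no monotone relaxation of gap at most $g$ and size at most $2^{n/g^{\kappa}}$. The project has no precedence constraints and $O(n^2)$ resources of capacity one. The bound uses no complexity assumption and allows arbitrary real coefficients. Without precedence constraints, size $2^{O((n/g)\log n)}$ suffices. The proof also gives a strongly exponential lower bound for monotone semidefinite programs that decide the solvability of parity equations.

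## 1 Introduction

A *project* consists of jobs $\mathcal J=\{1,\dots,n\}$, resources $k\in\mathcal R$ with capacities $R_k$, demands $0\le r_{jk}\le R_k$ and an acyclic precedence relation $\mathcal P$. For processing times $p\in\mathbb Z_{>0}^n$, the RCPSP asks for the smallest makespan

$$
\begin{aligned}
C^*(p)=\min\ &\max_{j\in\mathcal J}\,(S_j+p_j)\\
&\textstyle\sum_{j:\,S_j\le t<S_j+p_j} r_{jk}\le R_k &&\forall\, t\ge 0,\ k\in\mathcal R\\
&S_i+p_i\le S_j &&\forall\,(i,j)\in\mathcal P\\
&S_j\ge 0 &&\forall\, j\in\mathcal J .
\end{aligned}
$$

We keep the project fixed and regard $p$ as the input. Our subject is the size that a convex relaxation needs in order to approximate $C^*(p)$. Three lines of earlier work bear on this question.

**Compact Models.** The time-indexed model DDT (Pritsker et al. 1969; Christofides et al. 1987) grows with the time horizon. Disjunctive models (Artigues et al. 2003) and the event-based models OOE and SEE (Koné et al. 2011) avoid this growth at the price of weak relaxations. Tesch (2017) strengthened OOE and SEE and introduced the interval model IEE, which dominates both. He also showed that without precedence constraints the LP value of the basic IEE model is just $\max_j p_j$. It is natural to ask whether further inequalities, further variables or semidefinite constraints lead to a compact model with bounded gap. Since the RCPSP contains graph coloring, relaxations that can be built and solved in polynomial time have gap $n^{1-\varepsilon}$ unless $P=NP$ (Zuckerman 2007). This argument is conditional, and it does not cover formulations that are tailored to a project at unlimited cost.

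**Extended Formulations.** Unconditional size bounds go back to Yannakakis (1991). Kothari et al. (2017) obtained weakly exponential bounds for linear relaxations of constraint satisfaction problems, and Lee et al. (2015) obtained superpolynomial bounds for semidefinite ones. Exponential bounds for semidefinite formulations are recent (OpenAI 2026; Kothari and Lin 2026; arXiv:2612.35578). In this theory the feasible region is fixed and the instance selects the objective. In an event-based model, by contrast, the processing times multiply variables inside the constraints. Such a model can reject an instance by an arbitrarily small violation. A lower bound must therefore produce an exactly feasible point.

**Monotone Programs.** De Oliveira Oliveira and Pudlák (2019) introduced linear programs with monotone dependence on the input as a model of computation, and asked for lower bounds. Hrubeš (2020) related this question to nonnegative rank under arbitrarily small shifts. Sheshadri (2026) proved a bound of $2^{\Omega(v^{1/18})}$ for monotone circuits of linear programs whose bit length is charged. His hard problem is to separate cliques from colorable graphs on $v$ vertices. That problem is easy for a monotone *semidefinite* program, by the theta function of Lovász (1979). We know of no earlier superpolynomial lower bound for unrestricted monotone semidefinite programs on a function in NP.

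**Contribution.** We define monotone relaxations and show that they include the models above. Our main result is Theorem 3. For large $n$ and $2\le g\le n^{1/\kappa}$, it gives a project without precedence constraints and with $O(n^2)$ unit resources for which every monotone relaxation of size at most $2^{n/g^\kappa}$ has gap larger than $g$. Thus a constant gap needs size $2^{\Omega(n)}$, and size $2^{n^{1-\varepsilon}}$ leaves a polynomial gap. For projects without precedence constraints and constant gap, the exponent is optimal up to a factor $\log n$. We also obtain a strongly exponential bound for monotone semidefinite programs on a function that Gaussian elimination computes in polynomial time.

The main tool is Theorem 1. After reweighting and averaging out most variables, a semidefinite matrix function of at most exponential order on a cube *equals* $\Phi^\top C\Phi$, where $\Phi$ has low degree and $C$ is close to the identity. The error is relative in every direction, so no assumption on the coefficients is needed.

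Several ingredients are borrowed. Replacing each variable by many copies is the lifting method of Raz and McKenzie (1999). The search for low-degree matrix square roots follows Lee et al. (2015). Estimates related to our Lemmas 2 and 3 may be contained in the 2026 papers on semidefinite formulations, and we claim no priority for these two lemmas. Multiplying by the full parity and counting dimensions is an idea of Smolensky (1987), and our use of it in Section 4 is close to the rank method of Razborov (1990) and Pitassi and Robere (2017). Further sources are named where they are used.

**Outline.** Section 2 defines monotone relaxations, relates them to known models and gives the upper bound. Section 3 proves the factorization theorem, and Section 4 applies it to parity equations. Section 5 derives the lower bounds. Section 6 contains final remarks.

## 2 Monotone Relaxations

Fix a project and a horizon $T\in\mathbb Z_{>0}$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite.

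**Definition 1.** A *system of size $s$* is a family of matrix inequalities

$$
M(p,w)=A(w)-\sum_{j\in\mathcal J}D_j(p_j,w)\succeq 0 \tag{1}
$$

in a finite vector $w$ of real variables. Here $A$ and all $D_j(t,\cdot)$ are affine maps into the symmetric $s\times s$ matrices.

- The system is *monotone* if $D_j(t,w)\preceq D_j(t',w)$ for all $j$, all $t\le t'$ and all $w$ that solve (1) for at least one $p$.
- It is a *relaxation* if it is feasible for every $p$ with $C^*(p)\le T$.
- Its *gap* is the supremum of $C^*(p)/T$ over all $p$ for which it is feasible.

Linear inequalities correspond to diagonal matrices, and several constraints are combined as diagonal blocks. The maps may depend on the project and on $T$ in any way.

A model that minimizes a makespan variable becomes a system when we bound that variable by $T$. If the system is feasible for $p$, then the relaxed optimum is at most $T$. Hence the integrality gap of the model is at least the gap of the system.

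Some restriction such as monotonicity is needed for an unconditional result. A Boolean circuit can be written as a linear system of proportional size (Yannakakis 1991). A version of Theorem 3 for non-monotone systems would therefore show that NP has no circuits of polynomial size.

### 2.1 Relationship to Known Models

**Proposition 1.** *For a fixed horizon $T$, the LP-relaxations of IEE, SEE, OOE, DDT and of the disjunctive models with big-M constant $T$ can be written as monotone relaxations with polynomial overhead. The Sherali–Adams and Lasserre lifts of the resulting systems are monotone as well.*

*Proof.* Consider linear systems that consist of $w\ge0$ and rows

$$
\sum_{i\ge 0} w_i\sum_{j\in\mathcal J}\delta_{ij}(p_j)\le\sum_{i\ge0} a_iw_i,\qquad w_0=1, \tag{2}
$$

with nondecreasing functions $\delta_{ij}$. Such systems are monotone. We bring each model into this form.

In the event-based models, $p_j$ occurs only in rows $t_e+p_j\,\lambda(w)\le t_f$, where $t_e\le t_f$ are event times and $\lambda$ is affine. In IEE, $\lambda$ is a sum of nonnegative variables. In SEE and OOE we add a variable $v\ge 0$ with $v\ge\lambda(w)$ and write $t_e+p_jv\le t_f$, which is equivalent.

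In DDT, the variable for starting job $j$ at time $t'$ has coefficient $r_{jk}\mathbf 1[t'\le t<t'+p_j]$ in a resource row. In a precedence row its coefficient is $\mathbf 1[t'+p_j>t]$ or a constant. Late starts are excluded by a row with coefficients $\mathbf 1[t'+p_j>T]$ and right-hand side zero. All these coefficients are nondecreasing in $p_j$. The disjunctive rows $S_i+p_i\le S_j+T(1-x_{ij})$ and $S_i+p_i\le T$ also have the form (2).

Finally, the localizing matrix of a row (2) in a Lasserre lift is $\sum_i\big(a_i-\sum_j\delta_{ij}(p_j)\big)W_i$, where $W_i$ is the localizing matrix of $w_i\ge 0$. Every solution of the lift satisfies $W_i\succeq0$, so the lift is monotone. For Sherali–Adams the same argument applies with scalars $W_i$. $\square$

Further valid inequalities of the form (2), such as the energetic inequalities for IEE of Tesch (2017), can be added freely.

### 2.2 An Upper Bound

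**Proposition 2.** *If $\mathcal P=\emptyset$, then for every $T$ and every integer $1\le g\le n$ there is a monotone linear relaxation with gap at most $g$ and size $2^{O((n/g)\log n)}$.*

*Proof.* Split $\mathcal J$ into $g$ groups of at most $\lceil n/g\rceil$ jobs, and consider a group with $q$ jobs. An *assignment* $\pi$ gives each job of the group events $1\le e_j<f_j\le q+1$ such that, for every $e$, the jobs with $e_j\le e<f_j$ respect the capacities. There are at most $(q+1)^{2q}$ assignments. We introduce $\lambda_\pi\ge0$ with $\sum_\pi\lambda_\pi=1$, and for each $\pi$ the rows

$$
0\le t_{\pi,1}\le\dots\le t_{\pi,q+1}\le T\lambda_\pi,\qquad t_{\pi,e_j}+p_j\lambda_\pi\le t_{\pi,f_j}\quad\forall j .
$$

These rows have the form (2).

A schedule of the group within $[0,T]$ gives a solution. Take the sorted start times followed by $T$ as event times, and let $f_j$ be the first event at or after the completion of $j$. Conversely, if $\lambda_\pi>0$, then the start times $t_{\pi,e_j}/\lambda_\pi$ form such a schedule. If the systems of all groups are feasible, we run the groups one after another and get $C^*(p)\le gT$. $\square$

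## 3 Restrictions of Semidefinite Matrix Functions

Let $\mathbb S^r_+$ be the cone of real positive semidefinite $r\times r$ matrices. We write $\|\cdot\|$ for the Euclidean and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Expectations over finite sets refer to the uniform distribution.

For $z\in\{\pm1\}^\nu$ and $S\subseteq[\nu]$, let $\chi_S(z)=\prod_{i\in S}z_i$ and $\chi=\chi_{[\nu]}$. A matrix function of $z$ has a unique expansion in the monomials $\chi_S$, which defines its degree. For $y\in\{\pm1\}^{\nu\times m}$ and $x\in[m]^\nu$, let

$$
y_x=(y_{1x_1},\dots,y_{\nu x_\nu}).
$$

Thus $x$ selects one variable from each row of $y$.

### 3.1 Balancing

We first rescale a matrix function so that no single value is much larger than the mean. This is a variant of the scaling of Forster (2002).

**Lemma 1.** *Let $Y$ be finite, $B:Y\to\mathbb S^R_+$ and $0<\eta<1$. There is $\psi:Y\to\mathbb R_{\ge0}$ with $\Pr[\psi=0]<\eta$ and*

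$$
\psi(y)B(y)\preceq \frac{2R^2}{\eta}\,\mathbb E[\psi B]\qquad\forall y\in Y .
$$

*Proof.* Put $\rho=\eta/R$ and start with $Y'=Y$. As long as some vector $v$ has $0<\Pr[y\in Y',\ v^\top B(y)v>0]<\rho$, delete these points $y$ from $Y'$. Each deletion enlarges the common kernel of the matrices $B(y)$ with $y\in Y'$. So there are at most $R$ deletions, of total probability less than $\eta$.

We now work in the orthogonal complement of the common kernel. If it is trivial, take $\psi=\mathbf 1_{Y'}$. Otherwise, by compactness, there is $\delta>0$ such that every unit vector $v$ satisfies $\Pr[y\in Y',\ v^\top B(y)v\ge\delta]\ge\rho$. For positive definite $Q$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, define

$$
F(Q)=\mathbb E\big[\mathbf 1_{Y'}\ln(1+\operatorname{tr}QB)\big]-\frac{\rho}{2R}\ln\det Q .
$$

The first term is at least $\rho\ln(1+\delta\lambda_1)$. Hence

$$
F(Q)\ge\frac\rho R\sum_i\Big(\ln(1+\delta\lambda_i)-\tfrac12\ln\lambda_i\Big).
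$$

Each summand is bounded below and tends to infinity as $\lambda_i\to0$ or $\lambda_i\to\infty$. So $F$ has a minimizer $Q$.

Put $\psi=\mathbf 1_{Y'}/(1+\operatorname{tr}QB)$. The gradient of $F$ vanishes at $Q$, which gives $\mathbb E[\psi B]=\frac{\rho}{2R}Q^{-1}$. The matrix $\psi\,Q^{1/2}BQ^{1/2}$ has trace at most one, so $\psi B\preceq Q^{-1}$. $\square$

### 3.2 The Top Fourier Coefficient

Fix $0<\theta\le1$ and put $q=1+\theta$. We use two published inequalities.

Ando (1988) proved $|||X^{t}-Y^{t}|||\le|||\,|X-Y|^{t}\,|||$ for $X,Y\succeq0$, $0<t\le 1$ and every unitarily invariant norm. We apply it to $X^q$ and $Y^q$ with $t=1/q$ and the Schatten $2q$-norm, and get

$$
\operatorname{tr}|X-Y|^{2q}\le\|X^q-Y^q\|_F^2 . \tag{3}
$$

For a random positive semidefinite matrix $Z$, let $\operatorname{Ent}(Z)=\mathbb E\operatorname{tr}Z^q-\operatorname{tr}(\mathbb EZ)^q$. Chen and Tropp (2014) proved that this functional is subadditive for $1\le q\le2$. If $Z$ is a function of two independent variables $\omega_1,\omega_2$, their theorem states

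$$
\operatorname{Ent}(Z)\le\sum_{i=1,2}\Big(\mathbb E\operatorname{tr}Z^q-\mathbb E\operatorname{tr}\big(\mathbb E[Z\mid\omega_i]\big)^q\Big).
$$

Equivalently,

$$
\operatorname{Ent}(\mathbb E[Z\mid\omega_1])+\operatorname{Ent}(\mathbb E[Z\mid\omega_2])\le\operatorname{Ent}(Z). \tag{4}
$$

**Lemma 2.** *Let $B:\{\pm1\}^m\to\mathbb S^R_+$. Put $B_{\beta,\pm}=\mathbb E[B\mid y_\beta=\pm1]$ and $\Delta_\beta=\frac12\big(B_{\beta,+}^{1/2}-B_{\beta,-}^{1/2}\big)$. Then*

$$
\sum_{\beta\in[m]}\operatorname{tr}(\Delta_\beta^2)^q\le\theta^{-1}\,\mathbb E\operatorname{tr}B^q .
$$

*Proof.* For $a,b\ge0$, the weighted inequality of arithmetic and geometric means gives $(2-q)a^q+2\theta a^{q/2}b^{q/2}\ge q\,ab^{q-1}$. This rearranges to

$$
\theta\,(a^{q/2}-b^{q/2})^2\le a^q+\theta b^q-q\,ab^{q-1}.
$$

Let $\bar B=\mathbb EB$. Take for $a$ an eigenvalue of $B_{\beta,\pm}$ and for $b$ an eigenvalue of $\bar B$. Multiply by the squared inner product of the two eigenvectors and sum over all pairs. This yields

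$$
\theta\,\|B_{\beta,\pm}^{q/2}-\bar B^{q/2}\|_F^2\le\operatorname{tr}\big(B_{\beta,\pm}^q+\theta\bar B^q-qB_{\beta,\pm}\bar B^{q-1}\big).
$$

The mean of the right-hand side over both signs is $\operatorname{Ent}(\mathbb E[B\mid y_\beta])$. With (3) and the triangle inequality we get

$$
\operatorname{tr}(\Delta_\beta^2)^q\le\tfrac14\|B_{\beta,+}^{q/2}-B_{\beta,-}^{q/2}\|_F^2\le\theta^{-1}\operatorname{Ent}(\mathbb E[B\mid y_\beta]).
$$

By repeated use of (4), the entropies on the right sum to at most $\operatorname{Ent}(B)\le\mathbb E\operatorname{tr}B^q$. $\square$

The next lemma iterates this bound over the rows. It uses the freedom to multiply a square root by an orthogonal matrix.

**Lemma 3.** *Let $B:\{\pm1\}^{\nu\times m}\to\mathbb S^R_+$. For every $x\in[m]^\nu$ there is a matrix function $G_x$ on $\{\pm1\}^\nu$ with $G_x(z)^\top G_x(z)=\mathbb E[B\mid y_x=z]$, such that the matrices $\Gamma_x=\mathbb E_z[\chi(z)G_x(z)]$ satisfy*

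$$
\sum_{x\in[m]^\nu}\operatorname{tr}(\Gamma_x^\top\Gamma_x)^q\le\theta^{-\nu}\,\mathbb E\operatorname{tr}B^q .
$$

*Proof.* We use induction on $\nu$. For $\nu=0$ take $G=B^{1/2}$. For $\nu\ge1$, let $y'$ consist of the first $\nu-1$ rows and put

$$
F_{\beta,\pm}(y')=\mathbb E[B\mid y',\ y_{\nu\beta}=\pm1]^{1/2},\qquad \Delta_\beta(y')=\tfrac12\big(F_{\beta,+}(y')-F_{\beta,-}(y')\big).
$$

The induction hypothesis for the function $\Delta_\beta^2$ gives matrices $G'_{\beta,x'}(z')$ and $\Gamma'_{\beta,x'}$.

Fix $x=(x',\beta)$ and $z'$. Stack the matrices $F_{\beta,\pm}(y')$ over all $y'$ with $y'_{x'}=z'$, and divide by the square root of their number. Call the result $\mathbf F_\pm$. Then $\mathbf F_\pm^\top\mathbf F_\pm=\mathbb E[B\mid y_x=(z',\pm1)]$. Moreover, $\frac12(\mathbf F_+-\mathbf F_-)$ and $G'_{\beta,x'}(z')$ have the same Gram matrix $\mathbb E[\Delta_\beta^2\mid y'_{x'}=z']$.

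Pad all these matrices with zero rows to a common height that does not depend on $z'$. Then there is an orthogonal matrix $O(z')$ with

$$
O(z')\cdot\tfrac12(\mathbf F_+-\mathbf F_-)=G'_{\beta,x'}(z').
$$

We set $G_x(z',\pm1)=O(z')\mathbf F_\pm$. This matrix has the required Gram matrix, and $\Gamma_x=\Gamma'_{\beta,x'}$. Therefore

$$
\sum_x\operatorname{tr}(\Gamma_x^\top\Gamma_x)^q\le\theta^{-(\nu-1)}\,\mathbb E_{y'}\sum_\beta\operatorname{tr}\big(\Delta_\beta(y')^2\big)^q .
$$

Lemma 2, applied for each fixed $y'$, completes the induction. $\square$

### 3.3 Exact Factorization

Lemma 3 controls a single Fourier coefficient, and only approximately. We now apply it to a much larger matrix that contains the products of $B$ with polynomials of almost full degree. A small relative correction then removes all coefficients of high degree.

**Theorem 1.** *For every $0<\varepsilon<1$ there is $m$ with the following property. Let $\nu\ge1$, $r\le2^\nu$ and $B:\{\pm1\}^{\nu\times m}\to\mathbb S^r_+$. Then there are a weight $\psi\ge0$ and a selection $x\in[m]^\nu$ such that, for all $z\in\{\pm1\}^\nu$, we have $\mathbb E[\psi\mid y_x=z]>0$ and*

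$$
\mathbb E[\psi B\mid y_x=z]=\Phi(z)^\top C(z)\,\Phi(z). \tag{5}
$$

*Here $C(z)$ is symmetric with $\|C(z)-I\|\le2^{-\nu}$, and $\Phi$ has degree at most $\varepsilon\nu$ and at most $r\sum_{i\le\varepsilon\nu}\binom\nu i$ rows.*

*Proof.* Let $\ell=\lfloor\varepsilon\nu\rfloor$ and $\theta=\varepsilon/4$, and choose $m$ with $m^{\varepsilon/2}\ge2^{26}/\varepsilon$.

*Enlarging the matrix.* Let $\mathbf m(y)$ be the vector of all monomials of degree less than $\nu-\ell$ that contain at most one variable from each row. The matrix

$$
\mathbf B(y)=\mathbf m(y)\mathbf m(y)^\top\otimes B(y)
$$

has order $R\le4^\nu m^{(1-\varepsilon)\nu}$. Apply Lemma 1 to $\mathbf B$ with $\eta=2^{-\nu}$, and put $\Sigma=\mathbb E[\psi\mathbf B]$. Then $\psi\mathbf B\preceq K\Sigma$ with $K=(8m)^{2\nu}$. Every event $y_x=z$ has probability $2^{-\nu}$, so $\psi$ does not vanish on all of it.

*Choosing $x$.* Let $W$ be the pseudoinverse of $\Sigma^{1/2}$ and $\tilde B=W\psi\mathbf BW$. Then $\tilde B\preceq KI$ and $\mathbb E\operatorname{tr}\tilde B\le R$, so $\mathbb E\operatorname{tr}\tilde B^q\le K^\theta R$. By Lemma 3 for $\tilde B$, some $x$ satisfies

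$$
\|\Gamma_x\|^{2q}\le\frac{K^\theta R}{(\theta m)^\nu}\le\Big(\frac{48}{\varepsilon m^{\varepsilon/2}}\Big)^\nu\le2^{-20\nu}.
$$

Hence $\|\Gamma_x\|\le\tau:=2^{-5\nu}$. Put $\mathbf G(z)=G_x(z)\Sigma^{1/2}$. The range of each $\psi(y)\mathbf B(y)$ lies in the range of $\Sigma$, so $\mathbf G(z)^\top\mathbf G(z)=\mathbb E[\psi\mathbf B\mid y_x=z]$. For all $c\in\mathbb R^R$ we obtain

$$
\big\|\mathbb E_z[\chi(z)\mathbf G(z)c]\big\|^2\le\tau^2c^\top\Sigma c=\tau^2\,\mathbb E_z\|\mathbf G(z)c\|^2 . \tag{6}
$$

*Returning to $B$.* Write $B_1(z)=\mathbb E[\psi B\mid y_x=z]$. Let $\mathcal F$ be the space of functions $f:\{\pm1\}^\nu\to\mathbb R^r$ of degree less than $\nu-\ell$. For $f\in\mathcal F$, let $c_f\in\mathbb R^R$ be the coefficient vector of the polynomial $f(y_x)$. Then

$$
\|\mathbf G(z)c_f\|^2=f(z)^\top B_1(z)f(z). \tag{7}
$$

Constant functions $v$ belong to $\mathcal F$, so we can define $G(z)v=\mathbf G(z)c_v$. By (7), $G(z)^\top G(z)=B_1(z)$. For fixed $z$, applying (7) to $f-f(z)$ shows that $\mathbf G(z)c_f=G(z)f(z)$. Thus (6) becomes

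$$
\big\|\mathbb E_z[\chi Gf]\big\|^2\le\tau^2\,\mathbb E_z\|Gf\|^2\qquad\forall f\in\mathcal F. \tag{8}
$$

*The correction.* Let $G$ have $h$ rows. Consider the space of all functions $g:\{\pm1\}^\nu\to\mathbb R^h$ with squared norm $\mathbb E_z\|g\|^2$, and let $\Pi$ be the orthogonal projection onto $\{Gf:f\in\mathcal F\}$. By (8), the linear map $g\mapsto\mathbb E_z[\chi\,\Pi g]$ has norm at most $\tau$.

Like every linear map from this space to $\mathbb R^h$, it can be written as $g\mapsto\mathbb E_z[\chi(z)\Xi(z)g(z)]$ with $h\times h$ matrices $\Xi(z)$. Functions $g$ supported on one point show that

$$
\|\Xi(z)\|\le2^{\nu/2}\tau\le2^{-\nu}/10 .
$$

Put $\Phi=(I-\Xi)G$. Since $\Pi(Gf)=Gf$, we have $\mathbb E_z[\chi\Phi f]=0$ for all $f\in\mathcal F$. For $|S|>\ell$ we may take $f=\chi_{[\nu]\setminus S}\,v$, so the coefficient of $\chi_S$ in $\Phi$ vanishes. Hence $\Phi$ has degree at most $\ell$. Equation (5) holds with $C=(I-\Xi)^{-\top}(I-\Xi)^{-1}$, and $\|C-I\|\le3\|\Xi\|\le2^{-\nu}$.

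Finally, let the columns of $J$ be an orthonormal basis for the span of all columns of all coefficients of $\Phi$. Replacing $\Phi$ by $J^\top\Phi$ and $C$ by $J^\top CJ$ gives the bound on the number of rows. $\square$

## 4 Parity Equations

In this section we combine Theorem 1 with parity equations that are far from solvable but appear solvable to squares of low degree.

### 4.1 The Base System

A parity equation $e$ on $u\in\{\pm1\}^N$ has the form $\chi_e(u)=\sigma_e$. Here $\sigma_e\in\{\pm1\}$, and $\chi_e(u)=u_{e_1}u_{e_2}u_{e_3}$ for three distinct indices. The following construction is due to Grigoriev (2001) and Schoenebeck (2008). We include the proof because we need its exact form.

**Lemma 4.** *There is $\gamma>0$ such that, for all large $N$, there are $60N$ parity equations and a function $\mu:\{\pm1\}^N\to[-2^N,2^N]$ with the following properties, where $d=\lceil\gamma N\rceil$.*

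*(a) For all $u^1,u^2,u^3\in\{\pm1\}^N$, at most $40N$ equations satisfy $u^1_{e_1}u^2_{e_2}u^3_{e_3}=\sigma_e$.*

*(b) $\mathbb E\mu=1$, and $\mathbb E[\mu\chi_e]=\sigma_e$ for all $e$.*

*(c) On the sets $S\subseteq[N]$ with $|S|\le d$ there are an equivalence relation $\sim$ and signs $\epsilon(S)$ such that $\mathbb E[\mu\chi_S\chi_{S'}]$ equals $\epsilon(S)\epsilon(S')$ if $S\sim S'$, and zero otherwise.*

*Proof.* Choose all triples and signs independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $8^N\exp(-10N/3)$.

Let $f\le8d$ and $v=7f/4$. The probability that some $f$ equations involve at most $v$ variables is at most

$$
\Big(\frac{60\mathrm eN}{f}\Big)^f\Big(\frac{\mathrm eN}{v}\Big)^v\Big(\frac vN\Big)^{3f}=\big(c\,(f/N)^{1/4}\big)^f
$$

for an absolute constant $c$. For small $\gamma$ this is at most $4^{-f}$. So we can fix a system that satisfies (a) and in which every set $F$ of at most $8d$ equations involves at least $7|F|/4$ variables. At least $|F|/2$ of these occur exactly once. The set $S(F)$ of variables that occur an odd number of times therefore satisfies

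$$
|S(F)|\ge|F|/2\qquad\text{whenever }|F|\le8d. \tag{9}
$$

For $|S|\le2d$, put $\hat\mu(S)=\prod_{e\in F}\sigma_e$ if $S=S(F)$ for some $F$ with $|F|\le4d$. By (9), such an $F$ is unique. Put $\hat\mu(S)=0$ in all other cases, and let $\mu=\sum_S\hat\mu(S)\chi_S$. This gives (b) and $|\mu|\le 2^N$.

Define $S\sim S'$ by $\hat\mu(S\triangle S')\ne0$. Suppose that $F$ witnesses $S\sim S'$ and $F'$ witnesses $S'\sim S''$. Then $S(F\triangle F')=S\triangle S''$ has at most $2d$ elements, and (9) gives $|F\triangle F'|\le4d$. So $\sim$ is transitive and the signs multiply, which proves (c). $\square$

In each class we fix a set of smallest size, and write $S^*$ for the fixed set in the class of $S$. We normalize $\epsilon(S^*)=1$ and put

$$
\zeta_S=\chi_S-\epsilon(S)\chi_{S^*}.
$$

By (c), $\mathbb E[\mu\zeta_S\chi_{S'}]=0$ whenever $|S'|\le d$. Hence

$$
\mu\,\zeta_S\in\operatorname{span}\{\chi_{S'}:|S'|>d\}\qquad\text{for all }|S|\le d. \tag{10}
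$$

By (b), each function $\chi_e-\sigma_e$ is one of the $\zeta_S$.

### 4.2 The Lifted System

We replace each variable $u_i$ by $m$ copies $y_{i1},\dots,y_{im}$. For every equation $e$ and every $\xi\in[m]^3$ there is a *lifted equation*

$$
y_{e_1\xi_1}\,y_{e_2\xi_2}\,y_{e_3\xi_3}=\sigma_e .
$$

It *belongs to* $x\in[m]^N$ if $\xi=(x_{e_1},x_{e_2},x_{e_3})$. The lifted equations that belong to $x$ form a copy of the base system, so no $y$ satisfies all of them. We show that a signed average does, while respecting any prescribed semidefinite constraint of order less than $2^N$.

**Theorem 2.** *There is a constant $m\ge10$ such that the following holds for all large $N$. For every $B:\{\pm1\}^{N\times m}\to\mathbb S^r_+$ with $r<2^N$, there are $x\in[m]^N$ and a linear functional $\mathcal L$ on the real functions of $y$ such that*

$$
\mathcal L(1)=1,\qquad\mathcal L(B)\succeq0,\qquad\mathcal L\big(\chi_e(y_x)\big)=\sigma_e\quad\forall e,
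$$

*where $\mathcal L$ is applied to $B$ entrywise.*

*Proof.* Fix an integer $m_1\ge\max\{10,2^{13/\gamma}\}$ and let $\nu=Nm_1$. Choose a constant $\varepsilon>0$ so small that $\varepsilon m_1\le\gamma$ and $\sum_{i\le2\varepsilon\nu}\binom\nu i\le2^N$. Let $m_2$ be the number given by Theorem 1 for $\varepsilon$, and put $m=m_1m_2$. We select $x$ in two stages.

*First selection.* Split each row of $y$ into $m_1$ rows of length $m_2$, and apply Theorem 1 to the block matrix $1\oplus B$. This selects $\nu$ variables, which we arrange as $z\in\{\pm1\}^{N\times m_1}$. We obtain

$$
B_1(z):=\mathbb E[\psi\,(1\oplus B)\mid z]=\Phi(z)^\top C(z)\Phi(z).
$$

The upper left entry of $B_1$ is $\psi_1(z)=\mathbb E[\psi\mid z]>0$. The matrix $C$ has order at most $4^N$, and $\|C-I\|\le2^{-3N}$.

Let $\mathcal V$ be the span of all products of a monomial in $z$ of degree at most $2\varepsilon\nu$ with an entry of $C$ or of $C/\psi_1$. Then $\psi_1\in\mathcal V$ and $\dim\mathcal V\le2^{5N+1}$.

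*Second selection.* Let $\mathcal U$ be the span of all products of a function in $\mathcal V$ with a monomial of degree less than $N-d$ that contains at most one variable from each row of $z$. Then

$$
\dim\mathcal U\le2^{6N+1}m_1^{N-d}\le2^{-6N}m_1^N .
$$

Let $\Pi$ be the orthogonal projection onto $\mathcal U$ for the norm $\|f\|_2^2=\mathbb E_zf^2$. The $m_1^N$ functions $\pi_a(z)=\prod_iz_{ia_i}$ with $a\in[m_1]^N$ are orthonormal. So $\sum_a\|\Pi\pi_a\|_2^2\le\dim\mathcal U$, and some $a$ has $\|\Pi\pi_a\|_2\le2^{-3N}$.

We fix this $a$ and write $u_i=z_{ia_i}$. The two selections together define $x\in[m]^N$ with $u=y_x$. Put

$$
\varphi=\pi_a\cdot(\pi_a-\Pi\pi_a),\qquad L(f)=\mathbb E_z[\varphi(z)\mu(u)f(z)] .
$$

Then $\|\varphi\|_2\le1$ and $\|\varphi-1\|_2\le2^{-3N}$. In particular, $L(1)\ge1-2^{-2N}>0$.

For $f\in\mathcal V$ and $|S'|>d$, the function $\pi_a\chi_{S'}(u)f=\chi_{[N]\setminus S'}(u)f$ lies in $\mathcal U$. Hence $\mathbb E[\varphi\,\chi_{S'}(u)f]=0$. With (10) we get

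$$
L\big(\zeta_S(u)\,f\big)=0\qquad\forall f\in\mathcal V,\ |S|\le d. \tag{11}
$$

*Positivity.* Fix $v\in\mathbb R^{r+1}$ and let $P=\Phi v$. This vector polynomial has degree at most $\varepsilon\nu\le d$. Each of its monomials is some $\chi_S(u)$ times a monomial in the other variables. Replace every $\chi_S(u)$ by $\epsilon(S)\chi_{S^*}(u)$, collect terms, and call the result $P'$. The degree does not increase.

The difference

$$
P^\top CP-P'^\top CP'=(P-P')^\top C(P+P') \tag{12}
$$

is a sum of terms $\zeta_S(u)f$ with $f\in\mathcal V$. So (11) gives $L(v^\top B_1v)=L(P'^\top CP')$.

Let $\omega$ be the sum of the squared norms of the coefficients of $P'$. By Lemma 4(c), $\mathbb E[\mu\|P'\|^2]=\omega$. Since $P'$ has at most $2^N$ monomials, $\|P'(z)\|^2\le2^N\omega$ for all $z$. Therefore

$$
\begin{aligned}
|L(P'^\top CP')-\omega|&\le\big|\mathbb E[(\varphi-1)\mu\|P'\|^2]\big|+\big|\mathbb E[\varphi\mu\,P'^\top(C-I)P']\big|\\
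&\le2\cdot2^{-3N}\cdot2^N\cdot2^N\omega\ \le\ \omega/2 .
\end{aligned}
$$

Thus $L(v^\top B_1v)\ge\omega/2\ge0$, and $L(B_1)\succeq0$.

*Normalization.* Take for $v$ the first unit vector, so that $P^\top CP=\psi_1$. Suppose that $P'=0$. Dividing (12) by $\psi_1$ then writes the constant $1$ as a sum of terms $\zeta_S(u)f$ with $f\in\mathcal V$. By (11) this gives $L(1)=0$, a contradiction. So $\omega>0$ and $L(\psi_1)>0$.

We now define

$$
\mathcal L(f)=\frac{L\big(\mathbb E[\psi f\mid z]\big)}{L(\psi_1)} .
$$

Then $\mathcal L(1)=1$ and $\mathcal L(B)\succeq0$. Finally, $\mathcal L(\chi_e(y_x)-\sigma_e)$ is a multiple of $L\big((\chi_e(u)-\sigma_e)\psi_1\big)$, which vanishes by (11). $\square$

## 5 Integrality Gap

From now on $m$ is the constant of Theorem 2.

### 5.1 Transfer of Feasibility

Fix two values $t_0<t_1$, and attach to every job $j$ a set $\mathcal E_j$ of lifted equations. We define two families of processing times.

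- For $y\in\{\pm1\}^{N\times m}$, let $p^y_j=t_1$ if $y$ satisfies all equations in $\mathcal E_j$, and $p^y_j=t_0$ otherwise.
- For $x\in[m]^N$, let $p^x_j=t_1$ if all equations in $\mathcal E_j$ belong to $x$, and $p^x_j=t_0$ otherwise.

**Proposition 3.** *Let $N$ be large and $(2n+1)s<2^N$. If a monotone system of size $s$ is feasible for every $p^y$, then it is feasible for some $p^x$.*

*Proof.* Choose a solution $w(y)$ for each $p^y$. Put

$$
A'(w)=A(w)-\sum_jD_j(t_0,w),\qquad\Delta_j(w)=D_j(t_1,w)-D_j(t_0,w).
$$

By monotonicity, $\Delta_j(w(y))\succeq0$. Choose $c>0$ with $\Delta_j(w(y))\preceq cI$ for all $j$ and $y$. Let $v_j(y)$ be the number of equations in $\mathcal E_j$ that $y$ violates, and let $a_j(y)=\mathbf 1[v_j(y)=0]$.

Let $B(y)$ be the block diagonal matrix with the $2n+1$ positive semidefinite blocks

$$
M(p^y,w(y)),\qquad a_j(y)\Delta_j(w(y)),\qquad c\,v_j(y)I-(1-a_j(y))\Delta_j(w(y))\qquad(j\in\mathcal J).
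$$

Take $x$ and $\mathcal L$ from Theorem 2, and put $w^*=\mathcal L(w)$ and $Z_j=\mathcal L(a_j\Delta_j(w))$. Since $\mathcal L(1)=1$, the functional commutes with affine maps. The three kinds of blocks therefore give

$$
A'(w^*)\succeq\sum_jZ_j,\qquad Z_j\succeq0,\qquad Z_j\succeq\Delta_j(w^*)-c\,\mathcal L(v_j)I .
$$

If $p^x_j=t_1$, then $v_j$ is a sum of terms $\frac12(1-\sigma_e\chi_e(y_x))$, so $\mathcal L(v_j)=0$. Hence

$$
M(p^x,w^*)=A'(w^*)-\sum_{j:\,p^x_j=t_1}\Delta_j(w^*)\succeq A'(w^*)-\sum_jZ_j\succeq0 .\qquad\square
$$

This argument does not use the meaning of the inputs. Take one input for each of the $n=60m^3N$ lifted equations, and let the value $t_1$ mean that the equation is selected. Every $p^y$ selects a solvable set. By Lemma 4(a), every $p^x$ selects an unsolvable one. This proves the following.

**Corollary 1.** *For infinitely many $n$ there is a list of $n$ parity equations such that every monotone system that is feasible exactly for the solvable sublists has size $2^{\Omega(n)}$.*

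### 5.2 Hard Projects

It remains to find a project in which every $p^y$ has a short schedule and no $p^x$ has one. We use a consistency graph in the style of Feige et al. (1996), together with a randomized graph product (Berman and Schnitger 1992; Feige and Kilian 1998).

**Theorem 3.** *There are constants $\kappa$ and $n_0$ with the following property. For all $n\ge n_0$ and $2\le g\le n^{1/\kappa}$, there are a horizon $T\le n^2$ and a project with $n$ jobs, $\mathcal P=\emptyset$ and at most $\binom n2$ resources of capacity one, such that every monotone relaxation of size at most $2^{n/g^\kappa}$ is feasible for some $p\in\{1,n\}^n$ with $C^*(p)>gT$.*

*Proof.* Let $\kappa=40\log_{3/2}m+4$, and let $k$ be the least integer with $(3/2)^k>5g$. Then $(3/2)^k\le g^4$, so $m^{5k}\le g^{\kappa/2}/4$. We put $N=\lfloor n/m^{5k}\rfloor$. Since $g^\kappa\le n$,

$$
N\ge3n/g^{\kappa/2}\ge n/g^\kappa+2\sqrt n . \tag{13}
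$$

In particular, $N$ is large when $n$ is. We use the base system of Lemma 4 on $N$ variables.

*The graph.* The vertex set $V$ consists of all triples $(e,\xi,b)$, where $(e,\xi)$ is a lifted equation and $b\in\{\pm1\}^3$ satisfies $b_1b_2b_3=\sigma_e$. Two vertices $(e,\xi,b)$ and $(e',\xi',b')$ are adjacent if, for some position $t\in\{1,2,3\}$,

$$
e_t=e'_t,\qquad\xi_t=\xi'_t,\qquad b_t\ne b'_t .
$$

Let $V_y$ contain the vertices whose lifted equation is satisfied by $y$. Give such a vertex the color $(b_t\,y_{e_t\xi_t})_{t=1,2,3}$. The three entries have product one, and adjacent vertices get different colors. So $V_y$ is colored with four colors.

Let $V_x$ contain the vertices whose lifted equation belongs to $x$. Then $|V_x|=240N=|V|/m^3$. Within a stable subset of $V_x$, the value $b_t$ is determined by $t$ and $e_t$. Hence every stable subset of $V_x$ lies in one of the $8^N$ sets

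$$
I_x(u^1,u^2,u^3)=\{(e,\xi,b)\in V_x:\ b_t=u^t_{e_t}\text{ for }t=1,2,3\}.
$$

By Lemma 4(a), each of these sets has at most $40N=|V_x|/6$ vertices.

*The project.* Label the $n$ jobs with independent uniform elements of $V^k$. Two jobs *conflict* if their labels are adjacent in at least one coordinate. For each conflicting pair we create a resource of capacity one, of which exactly these two jobs need one unit.

Put $\rho=m^{-3k}$ and $\lambda=\rho n6^{-k}$. Then $\lambda\ge N(m^2/6)^k\ge Nkm^2/6$. We require for every $x$ that

(i) at least $\rho n/2$ jobs have their label in $V_x^k$, and

(ii) each product of $k$ sets of the form $I_x(u^1,u^2,u^3)$ contains the labels of at most $2\lambda$ jobs.

By Chernoff's bounds, each single condition fails with probability at most $\exp(-\lambda/3)$. There are at most $2(8m)^{Nk}$ conditions. As $m\ge10$, the total failure probability is less than one. We fix a labeling that satisfies (i) and (ii).

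Let $\mathcal E_j$ consist of the lifted equations in the label of job $j$. Let $t_0=1$ and $t_1=n$, and call a job *long* if its processing time is $n$. Finally, put $T=(4^k+1)n\le n^2$.

*Makespan of $p^y$.* The long jobs have their labels in $V_y^k$. Coloring each coordinate splits them into at most $4^k$ classes without conflicts. We run the classes one after another, followed by the short jobs one at a time. This gives $C^*(p^y)\le T$.

*Makespan of $p^x$.* The long jobs are those with labels in $V_x^k$. The labels of long jobs that run at the same time form a stable set in every coordinate. By (ii), at most $2\lambda$ long jobs run at any time. With (i) we get

$$
C^*(p^x)\ge n\cdot\frac{\rho n/2}{2\lambda}=\frac{6^kn}{4}\ge\frac{(3/2)^k}{5}\,T>gT .
$$

Now consider a monotone relaxation of size $s\le2^{n/g^\kappa}$. It is feasible for every $p^y$, and (13) gives $(2n+1)s<2^N$. By Proposition 3 it is feasible for some $p^x$. $\square$

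Taking $g$ constant and $g=n^{\varepsilon/\kappa}$, respectively, gives the following two consequences. The upper bound in the first one is Proposition 2.

**Corollary 2.** *Fix $g\ge2$. In the worst case over horizons and projects with $n$ jobs and $\mathcal P=\emptyset$, the smallest monotone relaxation with gap at most $g$ has size between $2^{\Omega(n)}$ and $2^{O(n\log n)}$.*

**Corollary 3.** *For every $0<\varepsilon<1$ and all large $n$, there are a horizon and a project with $n$ jobs for which every monotone relaxation of size at most $2^{n^{1-\varepsilon}}$ has gap larger than $n^{\varepsilon/\kappa}$.*

The horizon and the number of resources in Theorem 3 are polynomial in $n$. Corollary 3 therefore covers DDT as well as the event-based models. For $\varepsilon<1/2$ it also covers their lifts from Proposition 1 up to level $n^{1-2\varepsilon}$.

## 6 Conclusion

An unbounded gap is not a defect of the particular models OOE, SEE and IEE. It occurs in every linear or semidefinite relaxation of subexponential size in which the processing times enter as in Definition 1. This remains true if the relaxation is designed for one fixed project with unlimited effort.

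The result has three limits. First, it does not cover cuts or variable fixings that are computed from the whole vector $p$ and fall outside Definition 1. Second, the number of resources grows with $n$, so the case of a fixed number of resources with precedence constraints is not addressed. Third, the constant $\kappa$ is large. Proposition 2 leaves room for a lower bound with $\kappa$ close to one, and determining the right exponent remains open.

## References

1. Ando, T. (1988). Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. *Mathematische Zeitschrift*, 197, 403–409.
2. Artigues, C., Michelon, P., Reusser, S. (2003). Insertion techniques for static and dynamic resource-constrained project scheduling. *European Journal of Operational Research*, 149(2), 249–267.
3. Berman, P., Schnitger, G. (1992). On the complexity of approximating the independent set problem. *Information and Computation*, 96(1), 77–94.
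4. Chen, R. Y., Tropp, J. A. (2014). Subadditivity of matrix φ-entropy and concentration of random matrices. *Electronic Journal of Probability*, 19, no. 27.
5. Christofides, N., Alvarez-Valdés, R., Tamarit, J. M. (1987). Project scheduling with resource constraints: A branch and bound approach. *European Journal of Operational Research*, 29(3), 262–273.
6. *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence* (2026). arXiv:2612.35578.
7. Feige, U., Goldwasser, S., Lovász, L., Safra, S., Szegedy, M. (1996). Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2), 268–292.
8. Feige, U., Kilian, J. (1998). Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57(2), 187–199.
9. Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4), 612–625.
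10. Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 613–622.
11. Hrubeš, P. (2020). On ε-sensitive monotone computations. *Computational Complexity*, 29(2).
12. Koné, O., Artigues, C., Lopez, P., Mongeau, M. (2011). Event-based MILP models for resource-constrained project scheduling problems. *Computers & Operations Research*, 38(1), 3–13.
13. Kothari, P. K., Lin, A. D. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
14. Kothari, P. K., Meka, R., Raghavendra, P. (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *Proceedings of STOC 2017*. arXiv:1610.02704.
15. Lee, J. R., Raghavendra, P., Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC 2015*.
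16. Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25(1), 1–7.
17. de Oliveira Oliveira, M., Pudlák, P. (2019). Representations of monotone Boolean functions by linear programs. *ACM Transactions on Computation Theory*, 11(4).
18. OpenAI (2026). Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math.
19. Pitassi, T., Robere, R. (2017). Strongly exponential lower bounds for monotone computation. *Proceedings of STOC 2017*.
20. Pritsker, A. A. B., Watters, L. J., Wolfe, P. M. (1969). Multiproject scheduling with limited resources: A zero-one programming approach. *Management Science*, 16(1), 93–108.
21. Raz, R., McKenzie, P. (1999). Separation of the monotone NC hierarchy. *Combinatorica*, 19(3), 403–435.
22. Razborov, A. A. (1990). Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 10(1), 81–93.
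23. Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. *Proceedings of FOCS 2008*.
24. Sheshadri, K. (2026). Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471.
25. Smolensky, R. (1987). Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *Proceedings of STOC 1987*.
26. Tesch, A. (2017). A polyhedral study of event-based models for the resource-constrained project scheduling problem. *ZIB Report 17-79*, Zuse Institute Berlin.
27. Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 441–466.
28. Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3, 103–128.
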